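# Best-Buddies Template Matching: A Tight Square-Root Law for Black-Box Distances and a Smoothed Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Best-Buddies Similarity (BBS) scores an image window by counting its mutual nearest neighbors with a template, under a distance that combines appearance and location. For a template of $l$ pixels and an image of $L$ pixels, the published cost of scoring all windows grows as $Ll^2$. We consider the usual quadratic location term and any appearance distance that does not depend on the window. Counting one distance evaluation as one operation, we obtain all scores exactly in $O(Ll)$ operations. We obtain each score to within $\varepsilon$, with probability $1-\delta$, in $O(L\sqrt{lk})$ expected operations in total, where $k=\min\{l,\varepsilon^{-2}\ln(1/\delta)\}$. This is optimal up to a constant factor among algorithms that use the appearance distance as a black box. The lower bound holds for every positive location weight, small $\varepsilon$, large square templates, and images at least twice as wide and as high as the template. Finally, if independent Gaussian noise is added to an arbitrary image with $d$-dimensional Euclidean features, the expected cost is $O(Ll^{2/d})$ for fixed accuracy, confidence, noise level and normalized location weight.

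## 1 Introduction

Locating a template in an image is difficult when the object deforms, is partly hidden, or appears against a new background. Oron *et al.* [1] showed that a simple count copes well with all three. They represent the template and a window as point sets in a joint appearance-location space, and count the pairs of points that are each other's nearest neighbors. The normalized count is the Best-Buddies Similarity (BBS).

The main obstacle to using BBS is its cost. Each of roughly $L$ windows has its own $l\times l$ distance matrix, and [1] gives a running time of $O(Ll^2d)$ for $d$-dimensional features. Direct evaluation of the Sum of Squared Differences (SSD) takes only $O(Lld)$.

The obvious shortcuts have no worst-case guarantee. Thinning the two point sets changes their nearest neighbors. Skipping windows can miss the best one, since a small move of the window may change almost every pair.

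We determine how much of this cost is necessary when the appearance distance is a black box. Our algorithms follow one pixel through all windows, instead of processing one window at a time. The nearest neighbors of that pixel in *every* window can be found in the time needed to read its appearance distances once. Best-buddies pairs are disjoint, so following about one pixel in $\sqrt l$, in both the template and the image, exposes a fair sample of the pairs of every window. At fixed accuracy this is asymptotically faster than direct SSD, and it uses exact nearest neighbors.

No black-box method can do better. The location term is responsible: without it, the number of operations per image pixel does not grow with the template.

The hard inputs are, however, fragile. A second algorithm adapts to how often nearest neighbors change as the window moves. We bound this quantity for any image observed with Gaussian noise, and the bound improves as the feature dimension grows.

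Our contributions are: (a) an exact $O(Ll)$ algorithm and an approximate $O(L\sqrt{lk})$ algorithm for BBS with a quadratic location term, (b) a black-box lower bound that matches the latter in image size, template size, accuracy and confidence, in the range stated in Theorem 2, and (c) a smoothed analysis under Gaussian noise, in which the number of operations is bounded independently of the template size once $d\ge\ln l$.

## 2 Related Work

The caching scheme of [1] carries distances and their minima from one window to the next. This is effective for the appearance term, for which the bound stated there is conservative. The location term, however, changes throughout the matrix whenever the window moves.

Talmi *et al.* [2] avoid the two-way search by replacing BBS with one-directional measures. Best-Buddies Tracking [3] applies BBS to resampled point sets. Leroy *et al.* [4] find mutual nearest neighbors from a subset of starting pixels, for a single pair of images. We keep the original measure and treat all windows together.

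The closest theoretical work is that of Korman, Reichman and Tsur [5]. They approximate a pixelwise distance under affine maps by sampling both images, and prove nearly tight square-root bounds on the number of pixels read. Related square-root savings appear in string comparison [6] and occlusion-aware matching [7]. We borrow the idea of sampling both sides. In those problems an alignment prescribes which pixels to compare. In BBS the correspondence is unknown, differs between windows, and is itself the expensive part.

We compute correspondences with the generalized distance transform, introduced to vision by Felzenszwalb and Huttenlocher [8], using the matrix search of Aggarwal *et al.* [9]. Our lower bound uses a change of measure that is standard for bandit problems [10].

Smoothed analysis is due to Spielman and Teng [11]. Our count of near-minimizers is in the spirit of Beier and Vöcking [12] and of Kalai and Vempala [13]. The net used in that count adapts Dudley's approximation of convex bodies [14].

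## 3 Best-Buddies Template Matching

**General Definition:** The template is the grid $T=\{0,\dots,w-1\}^2$, with $l=w^2$ pixels. The image is $I=\{0,\dots,W-1\}\times\{0,\dots,H-1\}$, with $L=WH$ pixels. A pixel may stand for a small patch. A position $s$ specifies a window $s+T\subseteq I$.

Let $a(p,x)$ be a real-valued appearance distance between $p\in T$ and $x\in I$. Viewing $a$ as a matrix, we call template pixels *rows* and image pixels *columns*. At position $s$ the joint distance is

$$c_s(p,x)=a(p,x)+\lambda\|x-s-p\|^2,\qquad \lambda\ge0. \tag{1}$$

For the color features of [1], $a$ is a squared Euclidean distance. Normalizing the coordinates corresponds to $\lambda=\lambda_0/l$, and [1] uses $\lambda_0=0.25$.

Let $f_s(p)$ minimize $c_s(p,\cdot)$ over $s+T$, and let $g_s(x)$ minimize $c_s(\cdot,x)$ over $T$. Ties go to the lexicographically first pixel. A *Best-Buddies Pair* (BBP) satisfies $f_s(p)=x$ and $g_s(x)=p$. We write $B(s)$ for the number of BBPs, so that $\mathrm{BBS}(s)=B(s)/l$.

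**Tasks:** Fix $0<\varepsilon\le1$ and $0<\delta\le1/3$, and put

$$k=\min\{l,\ \varepsilon^{-2}\ln(1/\delta)\}.$$

- *Estimation* asks for one number per position. Each must be within $\varepsilon$ of $\mathrm{BBS}(s)$ with probability at least $1-\delta$.
- *Localization* asks for a position whose BBS is within $\varepsilon$ of the maximum, with probability at least $1-\delta$.

These probabilities refer only to the random choices of the algorithm.

**Cost:** An algorithm accesses the input by evaluating entries $a(p,x)$, possibly adaptively. Our upper bounds charge one unit for each evaluation, arithmetic operation, comparison, memory access and random draw. For Euclidean features in $\mathbb R^d$, the running time is at most $O(d)$ times this cost. Our lower bound charges for evaluations only.

### 3.1 Following One Pixel Through All Windows

Both algorithms use the following operation, which we call a *sweep*.

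**Lemma 1.** *For a row $p$, all values $f_s(p)$ can be computed at total cost $O(L)$. For a column $x$, the values $g_s(x)$ for all windows containing $x$ can be computed at total cost $O(l)$.*

The proof is in Appendix A. Once $p$ and $x$ have been swept, two table lookups decide whether they form a BBP at a given position.

**Algorithm A:** Let $\rho=\min\{1,\sqrt{3\ln(2/\delta)/(\varepsilon^2l)}\}$.

1. Select each row and each column independently with probability $\rho$, and sweep them.
2. For every $s$, count the selected rows $p$ such that $f_s(p)$ is selected and $g_s(f_s(p))=p$.
3. Divide each count by $\rho^2l$.

The second algorithm ignores a thin border of each window. Put $b=\lceil\varepsilon w/8\rceil$. A pixel $x$ is *interior* to a window if the window contains every integer point $y$ with $\|y-x\|_\infty<b$. We call $x$ a *target* of $p$ if $x=f_s(p)$ for some window to which $x$ is interior. The *switching number* of the input is

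$$\kappa=\frac1L\,\#\{(p,x):x\text{ is a target of }p\}\le l.$$

**Algorithm B:**

1. Draw $\lceil2\varepsilon^{-2}\ln(2/\delta)\rceil$ rows uniformly with replacement.
2. Sweep each drawn row, and then each of its targets.
3. For every $s$, return the fraction of draws $p$ such that $f_s(p)$ is interior and $g_s(f_s(p))=p$.

## 4 Analysis

We first bound the cost of these algorithms, then prove the lower bound, and finally consider noisy images. We use the inequalities of Bernstein and Hoeffding and the bounded differences inequality in their standard forms [15].

### 4.1 Upper Bounds

**Theorem 1.** *For every appearance distance and every $\lambda\ge0$:*

1. *All values $B(s)$ can be computed deterministically at cost $O(Ll)$.*
2. *Estimation can be solved, without knowing $\kappa$, at expected cost*
$$O\big(L\min\{\sqrt{lk},\ (1+\kappa)k\}\big).$$
3. *For $\delta\le1/L$, localization can be solved at expected cost $O(L\sqrt{lk})$.*

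**Proof:** On average, Algorithm A sweeps $\rho l$ rows and $\rho L$ columns. Counting costs $O(L)$ per selected row. Its expected cost is therefore $O(L+\rho Ll)=O(L\sqrt{lk})$. Running it with $\rho=1$ proves part 1.

Suppose $\rho<1$. The BBPs of a window share no rows or columns, so its count $Y$ is binomial with parameters $B(s)\le l$ and $\rho^2$. Bernstein's inequality gives

$$\Pr\{|Y-\rho^2B(s)|>\varepsilon\rho^2l\}\le2e^{-\varepsilon^2\rho^2l/3}=\delta.$$

For Algorithm B, a window has at most $4(b-1)w\le\varepsilon l/2$ pixels that are not interior. Each belongs to at most one BBP, so the bias is at most $\varepsilon/2$. By Hoeffding's inequality, the output deviates from its mean by more than $\varepsilon/2$ with probability at most $\delta$. A random row has $\kappa L/l$ targets on average, so each draw has expected cost $O((1+\kappa)L)$.

Now interleave the two algorithms, each with failure probability $\delta/2$, and return the output of the first to finish. A union bound gives correctness. The expected cost is at most a constant times the smaller of the two expected costs. This proves part 2, where for $k=l$ the bound comes from Algorithm A.

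For part 3, run Algorithm A with parameters $(\varepsilon/2,\delta/L)$ and return the position with the largest estimate. All estimates are accurate with probability at least $1-\delta$, and $k$ grows by a factor of at most $8$. ∎

### 4.2 A Matching Lower Bound

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $\lambda>0$, $l\ge C$, $W,H\ge2w$, $\varepsilon\le c$ and $4\le K\le l$. Consider algorithms that are correct on all inputs with $\kappa\le K$.*

1. *On some such input, estimation requires an expected number of evaluations of at least*
$$cL\min\{\sqrt{lk},\ Kk/\ln l\}.$$
2. *The same holds for localization if $\delta\le1/L$ and $l\ge C\ln L$.*
3. *Deterministic estimation requires at least $cLl$ evaluations on some such input.*

Taking $K=l$ shows that the worst-case cost is $\Theta(L\sqrt{lk})$. For smaller $K$, the estimation bound of Theorem 1 is optimal to within a factor $O(\ln l)$.

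The idea is to attach a hidden bit to many rows and columns. Reading a bit takes order $l$ evaluations, and the score of a window is a correlation between row bits and column bits. The location term makes different windows correlate different pairs. An algorithm must read enough bits to see about $k$ pairs for each of these windows.

**Construction:** All intervals below are intervals of integers. Set

$$q=\min\{\lfloor\sqrt K\rfloor,\lfloor w/24\rfloor\},\quad h=\lfloor w/(24q)\rfloor,\quad m=3hq,\quad n=m^2,\quad S=q^2.$$

For large $C$ we have

$$w/16\le m\le w/8,\qquad \max\{4,K/2304\}\le S\le K,\qquad Sh^2=n/9\ge l/2304. \tag{2}$$

A *tile* is a square $o+[0,2w)^2\subseteq I$ with $o\in(2w\mathbb Z)^2$. The number of tiles lies between $L/(16l)$ and $L/(4l)$. We distinguish the following pixels.

- The *live rows* form the square $[3m,4m)^2$, and the *decoy rows* form $[m,3m)^2$. We also set $p_0=(0,0)$.
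- The *live columns* of tile $o$ form $o+[3m,5m)^2$.
- The four *decoy squares* of tile $o$ are $o+J\times J'$, where each of $J,J'$ is $[m,3m)$ or $[5m,7m)$.
- The *sinks* are the columns in $(w\mathbb Z)^2$. Every window contains exactly one. No sink is live or lies in a decoy square.

Let $D=\{0,3h,\dots,3h(q-1)\}^2$, a set of $S$ offsets. Divide the live rows into $h\times h$ blocks. For each $t\in D$, choose a permutation $\omega_t$ of the live rows that preserves every block. In tile $o$, define the matching

$$\pi_t=\{(p,\ o+t+\omega_t(p)):p\text{ live}\}.$$

We call its pairs *links*. The next lemma, proved in Appendix B, says that few pixels cannot span many links.

**Lemma 2.** *The permutations can be chosen so that, for every $r\ge0$, any set of at most $r$ live rows and live columns of a tile spans at most $r^2/h^2+2r\ln l$ links of that tile.*

Fix such permutations. The *items* of a tile are its $4n$ live columns and its own copies of the $n$ live rows. Each item has a bit, written $u_p$ for a row and $v_x$ for a column. It also has one secret *slot* out of $N=4n$ possibilities.

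A column slot is a decoy row. A row slot is a relative position in a decoy square, and so specifies four columns. If an item's bit is $0$, the entries joining it to its secret slot are *traps*. If its bit is $1$, it has no traps.

Set $a(p,x)$ equal to $\Gamma=2\lambda w^2$ times the following level.

| Level | Entries |
|---|---|
| 0 | $p=p_0$, and $x$ is not live |
| 1 | $p\ne p_0$ is not live, and $x$ is a sink |
| 2 | traps |
| 3 | links |
| 4 | $p$ is live, and $x$ is a sink |
| 5 | all others |

The location term is smaller than $\Gamma$, so a lower level always wins. Only the bits and secret slots are unknown to the algorithm.

**Claim 1:** *All these inputs have $\kappa\le K$, for every $\varepsilon$. For each position $s$ there is a matching $M_s$, consisting of links of at most one tile and independent of the bits and slots, such that*

$$B(s)=1+\sum_{(p,x)\in M_s}u_pv_x. \tag{3}$$

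*In each tile $o$, the matchings $\pi_t$ are disjoint and $M_{o+t}=\pi_t$.*

**Proof:** Every row other than $p_0$ chooses a sink, a trap or a link as its nearest neighbor. There are at most $9L/(4l)$ sinks. In each tile a live row has at most $S+4$ links and traps. Hence

$$\kappa\le1+\tfrac94+\tfrac{S+4}{256}\le S\le K.$$

Every column that is not live chooses $p_0$, and $p_0$ chooses one such column. This gives exactly one BBP. Rows that are not live never choose live columns, so all other BBPs are links. If the window has no live column, take $M_s$ empty.

Otherwise, the window meets the live square of some tile. An interval of length $w\ge8m$ that meets $[3m,5m)$ contains $[m,3m)$ or $[5m,7m)$. The window therefore contains a whole decoy square of this tile. It contains no live or decoy column of another tile, since $2w-6m>w$.

Consequently, an item with bit $0$ chooses a trap and belongs to no BBP. An item with bit $1$ makes the same choice as in the input without traps. This proves (3), with $M_s$ the set of links that are BBPs in that input.

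At $s=o+t$, all live columns of the tile lie in the window. A link of $\pi_{t'}$ has displacement

$$x-s-p=\omega_{t'}(p)-p+t'-t.$$

Its length is less than $\sqrt2h$ if $t'=t$, and greater than $2h$ otherwise. Thus the matchings are disjoint. Without traps, each link of $\pi_t$ is the best choice for both its ends. These links use all live rows, so $M_{o+t}=\pi_t$. ∎

Choose the secret slots uniformly, independently of each other and of the bits. Each evaluation probes at most one slot of one item. An item is *opened* when its secret slot is probed, whatever its bit is. Until then, no answer depends on that bit.

**Claim 2:** *If $Q$ evaluations involve columns of a given tile, the expected number of its items that are opened is at most $2E[Q]/N$.*

**Proof:** Fix an item. Condition on the algorithm's random choices, on all bits, and on all other slots. Suppose that the algorithm probes $j$ distinct slots of the item when it finds no trap there. The actual run follows the same sequence until it reaches the secret slot. The item is thus opened with probability $j/N$, while its expected number of probes is at least

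$$\frac{(1+\dots+j)+(N-j)j}{N}\ge\frac j2.$$

Take expectations and sum over the items. ∎

**Proof of Theorem 2:** We first reduce parts 1 and 2 to the case

$$\varepsilon\le2^{-14},\qquad\delta\le2^{-10},\qquad k=\varepsilon^{-2}\ln(1/\delta)\le l. \tag{4}$$

For estimation, taking medians of a constant number of runs gives $\delta\le2^{-10}$. For localization this already follows from $\delta\le1/L$. If $\varepsilon^{-2}\ln(1/\delta)>l$, increase $\varepsilon$ and $\delta$ until equality holds. This makes the task easier and leaves $k$ unchanged. For large $C$ it can be done within the limits of (4), keeping $\delta\le1/L$ for localization.

*Two distributions.* Put $\theta=2^{13}\varepsilon\le1/2$ and $y=\theta n/32$. By (2), $y\ge\varepsilon l$. Under $P_*$, all bits are independent and fair. Fix a tile $o$ and an offset $t\in D$. Under $P_t$, the two bits on each link of $\pi_t$ in this tile are fair but agree with probability $(1+\theta)/2$. These pairs and all remaining bits are independent. By (3),

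$$E_*B(s)=1+\frac{|M_s|}4,\qquad E_tB(s)=1+\frac{|M_s|}4+\frac\theta4|M_s\cap\pi_t|. \tag{5}$$

Under either distribution, $B(s)$ depends on at most $4n$ independent bits or pairs of bits, each of which can change it by at most $2$. The bounded differences inequality and (4) give

$$\Pr\{|B(s)-EB(s)|\ge y\}\le2e^{-y^2/(8n)}\le2e^{-32\varepsilon^2l}\le\delta^2. \tag{6}$$

*A correct algorithm distinguishes them.* An estimation algorithm is said to *report* $t$ if its estimate of $B(o+t)$ is at least $1+n/4+4y$. The two means in (5) at this position are $1+n/4$ and $1+n/4+8y$. By (6), it reports $t$ with probability at most $2\delta$ under $P_*$, and at least $1-2\delta$ under $P_t$.

A localization algorithm *reports* $t$ if its output $s$ satisfies $|M_s\cap\pi_t|>n/2$. Under $P_t$, every position violating this condition has mean at most $1+n/4+4y$. Apply (6) to all positions, of which there are at most $L\le1/\delta$. With probability at least $1-\delta$, each violating position has a count more than $2y>\varepsilon l$ below $B(o+t)$. Thus $t$ is again reported with probability at least $1-2\delta$. The algorithm reports at most one offset, because the $\pi_t$ are disjoint and $|M_s|\le n$.

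For both tasks, at least $S/2$ offsets therefore satisfy

$$P_*(t\text{ is reported})\le\tfrac12,\qquad P_t(t\text{ is not reported})\le2\delta. \tag{7}$$

*Distinguishing requires many opened links.* Let $r$ be four times the expected number of items of the tile opened under $P_*$. Abort the algorithm just before it would open more than $r$ of them. By Markov's inequality, this happens with $P_*$-probability at most $1/4$.

Let $\mathcal E_t$ be the event that the algorithm is not aborted and does not report $t$. For the offsets in (7),

$$P_*(\mathcal E_t)\ge1/4,\qquad P_t(\mathcal E_t)\le2\delta.$$

Record the algorithm's random choices, all secret slots, and the bits opened before it stops. This record determines $\mathcal E_t$. Let $\Delta_t$ be the Kullback–Leibler divergence of its law under $P_*$ from its law under $P_t$. The data processing inequality gives

$$\Delta_t\ge P_*(\mathcal E_t)\ln\frac1{P_t(\mathcal E_t)}-\ln2\ge\frac14\ln\frac1{2\delta}-\ln2\ge\frac18\ln\frac1\delta.$$

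Given the past, a newly opened bit is fair under both distributions, unless its partner in $\pi_t$ is already open. In that case its conditional divergence is $-\frac12\ln(1-\theta^2)\le\theta^2$. The chain rule yields

$$\Delta_t\le\theta^2E_*[Z_t],$$

where $Z_t$ counts the links of $\pi_t$ with both ends opened. Summing over offsets and using Lemma 2,

$$\frac{r^2}{h^2}+2r\ln l\ \ge\ \sum_{t\in D}E_*[Z_t]\ \ge\ 2^{-30}Sk.$$

By (2), it follows that $r\ge c'\min\{\sqrt{lk},Kk/\ln l\}$ for an absolute constant $c'>0$. Claim 2 gives $E_*[Q]\ge Nr/8\ge lr/512$ for the original algorithm.

This holds for every tile under the same distribution $P_*$. Summing over at least $L/(16l)$ tiles proves parts 1 and 2.

*Deterministic algorithms.* Run the algorithm on the input without traps. Suppose some tile $o$ receives fewer than $nN/2$ evaluations. Then more than $n/2$ of its row items have an unprobed slot. Placing traps in those slots leaves the run unchanged, but lowers $B(o)$ by more than $n/2>2\varepsilon l$. The output is wrong on one of the two inputs. Every tile therefore receives at least $2n^2$ evaluations, which proves part 3. ∎

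**Euclidean Features:** These inputs can be realized in $\mathbb R^{l+1}$. Give row $p$ the feature $(e_p,0)$, where $e_p$ is a standard basis vector. Give column $x$ the feature $(-a(\cdot,x)/2,\ z_x)$, choosing $z_x$ so that its norm equals a fixed large constant. The squared distance is then $a(p,x)$ plus a constant, which changes no nearest neighbor.

### 4.3 Noisy Images

The construction relies on many appearance distances being tied, so that location decides between them. We now show that noise removes this effect, whatever the underlying image is. We need one property of Gaussian noise, proved in Appendix C.

**Lemma 3.** *Let $G$ be standard Gaussian in $\mathbb R^d$, let $v\in\mathbb R^d$ and $\sigma>0$, and put $F(t)=\Pr\{\|v+\sigma G\|^2\le t\}$. For $\tau=\sigma^2l^{-2/d}/3$ and every real $t$,*

$$F(t+\tau)\le e\,\big(F(t)+1/l\big).$$

Informally, a pixel is not much more likely to come within $\tau$ of being the nearest neighbor than to be the nearest neighbor.

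**Theorem 3.** *Let the template features $A_p$ and the image features $A'_x$ be arbitrary vectors in $\mathbb R^d$. Let $G_x$ be independent standard Gaussian vectors, let $\sigma>0$ and $\lambda_0\ge0$, and set*

$$a(p,x)=\|A_p-A'_x-\sigma G_x\|^2,\qquad\lambda=\lambda_0/l.$$

*Then, with an absolute implied constant,*

$$E[\kappa]=O\Big(\frac1{\varepsilon^2}+\frac{\lambda_0\,l^{2/d}}{\varepsilon\sigma^2}\Big). \tag{8}$$

*The estimation algorithm of Theorem 1 therefore has expected cost $O(kL)$ times this bound. If $\lambda=0$, then $\kappa\le64/\varepsilon^2$ for every appearance distance, with or without noise.*

**Proof:** Partition $\mathbb Z^2$ into $b\times b$ cells. If $x$ is interior to a window, its whole cell lies in that window. At most $L/b^2$ cells lie in the image.

If $\lambda=0$, a target of $p$ is the first minimizer of $a(p,\cdot)$ in its cell. Each cell then holds at most one target of $p$, so $\kappa\le l/b^2\le64/\varepsilon^2$.

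Let $\lambda>0$. Fix a row $p$ and a cell in the image, and translate coordinates so that the cell is $[0,b)^2$. Suppose that $x=f_s(p)$ lies in this cell and is interior to the window. The point $z=s+p$ lies in the same window, so $\|z\|_\infty<w$. With $\beta_y=a(p,y)+\lambda\|y\|^2$, the minimality of $x$ says that

$$\beta_y-\beta_x-2\lambda\langle y-x,z\rangle\ge0\quad\text{for all }y\text{ in the cell}. \tag{9}$$

Put $\Lambda=\lambda w/b$, and for $\zeta\in\mathbb R^2$ define

$$\psi_\zeta(y)=\beta_y+\Lambda\|y-\zeta\|^2.$$

The point $\zeta_0=x+(b/w)z$ lies in $[-b,2b]^2$. Expanding the squares and using (9), we get for every $\zeta$

$$\psi_\zeta(y)-\psi_\zeta(x)\ge\Lambda\|y-x\|^2-2\Lambda\langle y-x,\zeta-\zeta_0\rangle\ge-\Lambda\|\zeta-\zeta_0\|^2. \tag{10}$$

Cover $[-b,2b]^2$ by squares of side $\sqrt{\tau/\Lambda}$, and take their centers as a net. This net is deterministic, and its size is at most

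$$\big(1+3b\sqrt{\Lambda/\tau}\big)^2\le2+18\lambda wb/\tau.$$

By (10), every target in the cell comes within $\tau$ of minimizing $\psi_\zeta$ over the cell, for some $\zeta$ in the net.

Fix such a $\zeta$. The variables $\psi_\zeta(x)$ are independent and continuous, and each is a constant plus a variable of the kind in Lemma 3. Let $\mu_x$ be the minimum of $\psi_\zeta$ over the other pixels of the cell, with $\mu_x=\infty$ if there are none. Conditioning on those pixels gives

$$\Pr\{\psi_\zeta(x)\le\mu_x+\tau\}\le e\,\big(\Pr\{\psi_\zeta(x)\le\mu_x\}+1/l\big).$$

The minimizer is almost surely unique, so the sum over $x$ is at most $e(1+b^2/l)\le2e$. Summing over net points, cells and rows,

$$E[\kappa]\le2e\,\frac l{b^2}\Big(2+\frac{18\lambda wb}\tau\Big).$$

Substituting $w/b\le8/\varepsilon$, $\lambda l=\lambda_0$ and the value of $\tau$ proves (8). ∎

For non-overlapping $3\times3$ color patches, $d=27$ and the dependence on the template is $l^{2/27}$. For $d\ge\ln l$ we have $l^{2/d}\le e^2$, so the number of operations is linear in $L$, uniformly in $l$. The noise model is used only to bound the cost. The accuracy guarantee holds for every input.

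## 5 Implementation Details

**Other Location Terms:** Suppose the location term in (1) is replaced by any known function of $s$, $p$ and $x$. A sweep still reads only one row or column of $a$. The bounds of Theorem 1 on the number of *evaluations* are therefore unchanged, although the remaining work may grow.

Theorem 2 needs only a location term that increases strictly with $\|x-s-p\|$, with $\Gamma$ chosen larger than its range. The optimal number of evaluations is thus also $\Theta(L\sqrt{lk})$ for the exponential location term that [1] uses with deep features. We do not cover their renormalization of deep features in each window, which makes $a$ depend on $s$.

**Exact Scores for Explicit Features:** Under a standard hypothesis, approximation is needed for a polynomial improvement even when the algorithm may read the feature vectors. The Orthogonal Vectors hypothesis states that for every $\gamma>0$ there is a $C$ with the following property: no randomized algorithm decides in time $O(N^{2-\gamma})$ whether two sets of $N$ vectors in $\{0,1\}^{\lceil C\log N\rceil}$ contain an orthogonal pair, one from each set. It follows from the randomized Strong Exponential Time Hypothesis [16].

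**Claim 3:** *Under this hypothesis, for every $\gamma>0$ there is a $C'$ such that the values $B(s)$ cannot all be computed in time $O((Ll)^{1-\gamma})$. This holds already for $W=H=2w$, fixed $\lambda_0$, and squared Euclidean distances between integer features of dimension at most $C'\log l$.*

**Proof:** Take $w=\lceil\sqrt{N+1}\rceil$, with $p_0$ and the sinks as before. Give $p_0$ the vector $(\mathbf 0,1,0)$ and each sink the vector $(\mathbf 0,0,1)$. Fill the other rows with $(2u,0,2)$, for $u$ in the first set. Fill the other columns with $(v,1,0)$, for $v$ in the second set. Repeat vectors as needed.

Equalize the norms on each side using extra binary coordinates that vanish on the other side. Negate the column vectors and scale all vectors by a large integer constant. Joint distances are then ordered first by the original inner products.

In every window, $p_0$ and the sink form a BBP. Any other column chooses $p_0$ unless its vector $v$ is orthogonal to some $u$. If the window contains such orthogonal pairs, the one of least joint distance is a second BBP, with ties broken lexicographically. Hence $\max_sB(s)\ge2$ exactly when an orthogonal pair exists. Since $Ll=\Theta(N^2)$, the claim follows. ∎

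## 6 Conclusions

For a quadratic location term and a black-box appearance distance, estimating the BBS of all windows costs $\Theta(L\sqrt{lk})$ in the range of Theorem 2. Randomization is necessary to reach this bound. The dependence on the template size disappears when the location term is removed, and is at most $l^{2/d}$ under Gaussian noise of fixed level.

Our results are asymptotic, and we report no experiments. The constants have not been optimized, and the smoothed bound is weak when the noise is very small. The square-root lower bound uses features of dimension $l+1$ and does not apply to algorithms that inspect feature coordinates. Whether such algorithms can beat the square root for all features of logarithmic dimension remains open.

## Appendix A: Proof of Lemma 1

Consider a matrix $X_{ij}=y_j+\varphi(j-i)$, where $i$ and $j$ range over integer intervals and $\varphi$ is convex. Convexity gives the Monge inequality

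$$X_{ij}+X_{i+1,j+1}\le X_{i,j+1}+X_{i+1,j}.$$

The algorithm of [9] finds the leftmost minimum in every row of an $n_1\times n_2$ Monge matrix in $O(n_1+n_2)$ operations. We can also impose $0\le j-i<w$ by adding to $\varphi$ a large multiple of the distance to $[0,w-1]$. This preserves convexity. Any multiple exceeding the range of the entries suffices, and one can be computed in linear time.

For a row $p$, first evaluate all $L$ entries $a(p,x)$. For each $x_1$, use the procedure above to compute, for all $s_2$,

$$V(x_1,s_2)=\min_{s_2\le x_2<s_2+w}\big[a(p,(x_1,x_2))+\lambda(x_2-s_2-p_2)^2\big].$$

Then, for each $s_2$, minimize $V(x_1,s_2)+\lambda(x_1-s_1-p_1)^2$ over $s_1\le x_1<s_1+w$, for all $s_1$. Each pass costs $O(L)$. Taking leftmost minimizers in both passes gives the lexicographically first minimizer, which is $f_s(p)$.

For a column $x$, write $z=x-s\in T$. We must minimize $a(p,x)+\lambda\|z-p\|^2$ over $p\in T$, for every $z\in T$. The same two passes, now without the window constraint, cost $O(l)$. ∎

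## Appendix B: Proof of Lemma 2

Choose the permutations uniformly and independently for every block and offset. Fix sets $U$ of live rows and $V$ of live columns, with $|U|+|V|=r\ge1$.

For a block $R$ and an offset $t$, the number of links of $\pi_t$ from $U\cap R$ to $V$ is hypergeometric, with mean

$$|U\cap R|\cdot|V\cap(o+t+R)|/h^2.$$

These counts are independent. For a fixed block, the sets $o+t+R$ are disjoint. The total number $X$ of links between $U$ and $V$ therefore has mean at most $|U||V|/h^2\le r^2/(4h^2)$.

The moment generating function of a hypergeometric variable is at most that of the corresponding binomial variable [17, Theorem 4]. Hence

$$E[e^X]\le e^{(e-1)E[X]}\le e^{r^2/h^2},\qquad \Pr\{X>r^2/h^2+2r\ln l\}\le l^{-2r}.$$

There are at most $(5n)^r\le l^r$ choices of $(U,V)$, and $\sum_{r\ge1}l^{-r}<1$. Some choice of permutations thus works for all integer $r$. The bound increases with $r$, so it holds for all real $r\ge0$. All tiles have the same links up to translation. ∎

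## Appendix C: Proof of Lemma 3

By scaling, assume $\sigma=1$. Let $\phi$ be the standard Gaussian density, put $\eta=l^{1/d}$, and write

$$\Phi(r)=F(r^2)=r^d\int_{\|y\|\le1}\phi(ry-v)\,dy.$$

Let $\mathcal A$ be the event $\|v+G\|\le r$. Differentiating, and using $\|y\|\le1$, gives

$$\frac{\Phi'(r)}{\Phi(r)}\le\frac dr+E\big[\|G\|\,\big|\,\mathcal A\big].$$

Suppose $\Phi(r)\ge1/l$. Since $E[e^{\|G\|^2/4}]=2^{d/2}$, Jensen's inequality yields

$$E\big[\|G\|^2\,\big|\,\mathcal A\big]\le4\ln(2^{d/2}l)\le2d(1+2\ln\eta)\le2d\eta^2.$$

The unit ball has volume at most $(2\pi e/d)^{d/2}$, and $\phi\le(2\pi)^{-d/2}$. Thus $1/l\le\Phi(r)\le(er^2/d)^{d/2}$, which means $r^2\ge d/(e\eta^2)$. Combining these estimates,

$$(\ln F)'(r^2)=\frac{\Phi'(r)}{2r\Phi(r)}\le\frac d{2r^2}+\frac{\sqrt{2d}\,\eta}{2r}\le\frac{e+\sqrt{2e}}2\,\eta^2\le3\eta^2=\frac1\tau.$$

The continuous function $\ln\max\{F,1/l\}$ is therefore $(1/\tau)$-Lipschitz. It follows that $F(t+\tau)\le e\max\{F(t),1/l\}$. ∎

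## References

[1] S. Oron, T. Dekel, T. Xue, W. T. Freeman, and S. Avidan, "Best-Buddies Similarity - Robust template matching using mutual nearest neighbors," arXiv:1609.01571, 2016.

[2] I. Talmi, R. Mechrez, and L. Zelnik-Manor, "Template matching with deformable diversity similarity," in *CVPR*, 2017.

[3] S. Oron, D. Suhanov, and S. Avidan, "Best-Buddies Tracking," arXiv:1611.00148, 2016.

[4] V. Leroy, Y. Cabon, and J. Revaud, "Grounding image matching in 3D with MASt3R," in *ECCV*, 2024.

[5] S. Korman, D. Reichman, and G. Tsur, "Tight approximation of image matching," arXiv:1111.1713, 2011.

[6] T. Batu, F. Ergün, J. Kilian, A. Magen, S. Raskhodnikova, R. Rubinfeld, and R. Sami, "A sublinear algorithm for weakly approximating edit distance," in *STOC*, 2003.

[7] S. Korman, M. Milam, and S. Soatto, "OATM: Occlusion aware template matching by consensus set maximization," in *CVPR*, 2018.

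[8] P. F. Felzenszwalb and D. P. Huttenlocher, "Distance transforms of sampled functions," *Theory of Computing*, vol. 8, 2012.

[9] A. Aggarwal, M. M. Klawe, S. Moran, P. Shor, and R. Wilber, "Geometric applications of a matrix-searching algorithm," *Algorithmica*, vol. 2, 1987.

[10] E. Kaufmann, O. Cappé, and A. Garivier, "On the complexity of best-arm identification in multi-armed bandit models," *JMLR*, vol. 17, 2016.

[11] D. A. Spielman and S.-H. Teng, "Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time," *J. ACM*, vol. 51, 2004.

[12] R. Beier and B. Vöcking, "Typical properties of winners and losers in discrete optimization," *SIAM J. Comput.*, vol. 35, 2006.

[13] A. Kalai and S. Vempala, "Efficient algorithms for online decision problems," *J. Comput. Syst. Sci.*, vol. 71, 2005.

[14] R. M. Dudley, "Metric entropy of some classes of sets with differentiable boundaries," *J. Approx. Theory*, vol. 10, 1974.

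[15] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

[16] R. Williams, "A new algorithm for optimal 2-constraint satisfaction and its implications," *Theoret. Comput. Sci.*, vol. 348, 2005.

[17] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.
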